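# Telling Tasks Apart Without Solving Them: The Sample Complexity of Task Identification in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share experience must first find out whether they face the same task. For linear Markov decision processes (MDPs) of dimension $d$, Amani et al. (2023) assume that the optimal values of different tasks differ by more than $c_{\rm Sep}$, and identify tasks by estimating these values. We determine the cost of identification under this assumption. Up to logarithmic factors and powers of the horizon, deciding whether two unknown tasks are the same takes
$$\frac{d}{c_{\rm Sep}^2}+\frac{d^2}{c_{\rm Sep}}$$
episodes. The upper bound uses one message, while the lower bound allows unlimited interaction. Deciding which task has the larger optimal value requires $\Omega(d^2/c_{\rm Sep}^2)$ episodes, as many as solving both. Two agents can therefore detect that their optimal values differ long before they can tell which is larger. Our main tool is an exploration procedure that covers a linear MDP up to probability $\rho$ in $\tilde O(d^2\,\mathrm{poly}(H)/\rho)$ episodes, where $H$ is the horizon.

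## 1 Introduction

Distributed multi-task reinforcement learning (RL) saves work by letting one agent use the experience of another. When tasks come without labels, the agents must first discover whose experience is relevant. The cost of this step limits what sharing can achieve.

Amani et al. (2023) study the problem in linear MDPs. In their algorithm, DistMT-LSVI, each agent spends $\tilde O(d^3H^6/c_{\rm Sep}^2)$ episodes estimating its optimal value, and a server groups agents whose estimates are close. Sharper single-task methods reduce $d^3$ to $d^2$ in the leading term (Wagenmaker et al., 2022; He et al., 2023). With any of these methods, an agent recognizes its task by solving it to accuracy $c_{\rm Sep}$.

We ask whether this is necessary. Formally, two agents face unknown linear MDPs that are either identical or have separated optimal values. They must decide which case holds, and the episodes of both are counted.

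The difficulty is that the difference between the tasks may show only in the Bellman backup of an optimal value function, which neither agent can afford to learn. We split this function into a rough estimate and a small remainder. With $n$ episodes, the two backups of the estimate can be compared to accuracy $\sqrt{d/n}$, although learning either one leaves error $d/\sqrt n$. The remainder has size $d/\sqrt n$, and its backup can be learned to relative accuracy $d/\sqrt n$. The total error is $\sqrt{d/n}+d^2/n$.

Theorem 1 turns this calculation into an algorithm, with no simulator or reachability assumption. Theorem 2 shows that both terms are necessary, and that any method based on estimating optimal values loses a factor of $\min\{d,1/c_{\rm Sep}\}$. The bounds match in $d$ and $c_{\rm Sep}$ jointly. They do not match in $H$, and the test is not computationally efficient.

**Notation.** We write $c=c_{\rm Sep}$, $[n]=\{1,\dots,n\}$ and $\|x\|_G=\sqrt{x^\top Gx}$. Unmarked norms are Euclidean or spectral. The value of $x$ clipped to $[a,b]$ is $[x]_a^b$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

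## 2 Problem formulation

**Finite-horizon MDPs.** Task $j\in\{1,2\}$ is an MDP $\mathcal M_j=(\mathcal S,\mathcal A,H,\mathbb P_j,r_j)$ with unknown transitions, unknown rewards in $[0,1]$, and a fixed initial state $s_0$. The spaces $\mathcal S$ and $\mathcal A$ are finite, but our episode bounds do not depend on their sizes.

**Policies and value functions.** Policies are Markov and may be randomized. We write $\mathbb E_j^\pi$ for expectation under policy $\pi$ in task $j$. The optimal value functions are $V^*_{j,h}$ and $Q^*_{j,h}$, and the Bellman backup is $\mathbb T_{j,h}V=r_{j,h}+\mathbb P_{j,h}V$.

**Interaction protocol.** Agent $j$ runs episodes in $\mathcal M_j$ and observes their states, actions and rewards. The agents may communicate through a server.

**Linear function approximation.** We use the model of Jin et al. (2020) and the separability condition of Amani et al. (2023).

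**Assumption 1 (Linear MDPs).** A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known. For all $j$ and $h$,
$$\mathbb P_{j,h}(s'|s,a)=\langle\phi(s,a),\mu_{j,h}(s')\rangle,\qquad r_{j,h}(s,a)=\langle\phi(s,a),\xi_{j,h}\rangle,$$
where $\|\xi_{j,h}\|\le\sqrt d$ and $\|\sum_{s'}\mu_{j,h}(s')V(s')\|\le\sqrt d$ whenever $|V|\le1$.

**Assumption 2 (Task separability).** For a known $c\in(0,H]$, either $\mathcal M_1=\mathcal M_2$ or $|V^*_{1,1}(s_0)-V^*_{2,1}(s_0)|>c$.

**Goal.** The agents must answer "same" or "different" correctly with probability at least $1-\delta$, using as few episodes in total as possible.

## 3 Task Identification

In our protocol, agent 1 explores its task and publishes a description of it. Agent 2 repeats the experiments listed in the description and compares the results.

In the algorithms, Section 3.1 and Appendix A, rewards are divided by $H$, so values lie in $[0,1]$. Given $\rho\in(0,1)$ and a large absolute constant $C_0$, set
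$$\iota=\Big\lceil C_0\log\frac{2dH}{\rho\delta}\Big\rceil,\quad n_0=\Big\lceil\frac{d\iota^3}{\rho}\Big\rceil,\quad \lambda=\frac1{dH^2\iota^2},\quad \eta=\frac1{dH^2\iota^4},\quad L=dH^3\iota^5,\quad T=\iota L.$$

**Designs.** A *variance proxy* is a function $v:\mathcal S\times\mathcal A\to[0,1]$. For $G\succ0$, define the *width* $b=\|\phi\|_{G^{-1}}$, which is positive because $\phi\ne0$. Put
$$\omega_G=\frac1{\max\{v,b,b^2\}},\qquad f_G=\omega_Gb^2=\min\{1,b,b^2/v\}.$$

A *design* at step $h$ is a list $(\pi_t,G_t)_{t\le T}$ together with a matrix $G\succeq G_t\succeq\lambda I$. A *batch of strength $m$* consists of $16mn_0$ independent episodes. Episode $i$ draws $t$ uniformly and follows $\pi_t$ through step $h$. It has feature $\phi_i=\phi(s_h,a_h)$ and weight $\omega_i=\omega_{G_t}(s_h,a_h)$. To *regress* responses $y_i$ means to compute
$$\hat\theta=\Lambda^{-1}\sum_i\omega_i\phi_iy_i,\qquad \Lambda=4m\lambda I+\sum_i\omega_i\phi_i\phi_i^\top.$$
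The batch is *full* if $\Lambda\succeq mG$.

Designs with $v\equiv0$ are called *base designs*. They are built first, for $h=1,\dots,H$ in order. If $G_k^0$ is the matrix of the base design at step $k$, let
$$\psi_k=(G_k^0)^{-1/2}\phi,\qquad D_k(s)=\max_a\|\psi_k(s,a)\|,\qquad \mathcal K_k(s)=\operatorname{conv}\{\psi_k(s,a):a\in\mathcal A\}.$$

**Algorithm 1: Design$(h,v)$**

Set $G_1=\lambda I$ and choose any $x_{0,k}(s)\in\mathcal K_k(s)$ for $k<h$. For $t=1,\dots,T$:

1. Let $f_t=f_{G_t}$, and let $\pi_{t,h}$ be greedy for $f_t$.
2. For $k=h-1,\dots,1$, draw a batch of strength $\iota$ from the base design at step $k$, following $\pi_t$ after step $k$. Regress
$$y=f_t(s_h,a_h)\prod_{k<k'<h}\mathbf 1\{D_{k'}(s_{k'})\le1\}$$
and put $\hat\vartheta_{t,k}=(G_k^0)^{1/2}\hat\theta$. Set
$$x_{t,k}(s)=\operatorname{Proj}_{\mathcal K_k(s)}\big(x_{t-1,k}(s)+\eta D_k(s)\hat\vartheta_{t,k}\big).$$
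Let $\pi_{t,k}(\cdot|s)$ be a distribution under which $\psi_k(s,\cdot)$ has mean $x_{t,k}(s)$.
3. Run $\pi_t$ for $2\iota n_0$ fresh episodes. Using their step-$h$ features and weights $\omega_i=\omega_{G_t}(s_h,a_h)$, set $G_{t+1}=G_t+\frac1{2\iota T}\sum_i\omega_i\phi_i\phi_i^\top$.

Return $(\pi_t,G_t)_{t\le T}$ and $G=G_{T+1}$.

Agent 1 builds three designs at each step, with proxies $0$, $1$ and $v_h$. Their matrices are $G_h^0,G_h^1,G_h^v$ and their widths are $b_h^0,b_h^1,b_h^v$. It also computes a rough value function $\hat V_h$, a bound $W_h$ on its error, and a bound $Z_h$ on the uncertainty accumulated by any policy. Define
$$V_w(s)=\max_a\langle\phi(s,a),w\rangle,\qquad \chi_h=\mathbf 1\{b_h^1\le1\}(G_h^1)^{-1/2}\phi,\qquad R_{h,u}=|\langle\chi_h,u\rangle|,$$
$$\mathcal G_h=\Big\{[V_w-\hat V_h]_{-W_h}^{W_h},\ \ [V_w]_0^{W_h},\ \ \max_aR_{h,u}(\cdot,a)\ :\ \|w\|\le\lambda^{-1/2},\ \|u\|\le1\Big\}.$$

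**Algorithm 2: Describe (agent 1)**

Set $\gamma=c/(8H^2)$, $\rho=\gamma/(13H^4)$, $\hat V_{H+1}=W_{H+1}=Z_{H+1}=0$ and $\mathcal G_{H+1}=\{0\}$.

1. Build all base designs, then all designs with proxy $1$.

2. For $h=H,\dots,1$, use a fresh batch of strength $T$ for each of (a)–(d). Functions indexed by $h+1$ are evaluated at the next state.

   (a) Regress $r_h+\hat V_{h+1}$ on the design with proxy $1$, obtaining $\hat\theta_h$. Set $\hat V_h=[V_{\hat\theta_h}]_0^{(H-h+1)/H}$.

   (b) Regress $W_{h+1}^2$ on the base design, obtaining $\hat\theta$. Set $v_h=[\langle\phi,\hat\theta\rangle+b_h^0]_0^1$ and $W_h=[\max_a(b_h^1+\sqrt{v_h})]_0^1$.

   (c) Build the design with proxy $v_h$. On one batch, regress every $g\in\mathcal G_{h+1}$, obtaining $\hat\theta_h(g)$. Set $e_h=\min\{1,(b_h^1)^2+b_h^v\}$.

   (d) Regress $Z_{h+1}$ on the base design, obtaining $\hat\theta$. Set $Z_h=[\max_a(e_h/H+\langle\phi,\hat\theta\rangle+b_h^0)]_0^1$.

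3. For each $h$ and $\|u\|\le1$, define $Q_h=R_{h,u}$, $U_k=\max_aQ_k$, and $Q_k=[\langle\phi,\hat\theta_k(U_{k+1})\rangle]_0^{W_k}$ for $k<h$. Put $F_h(u)=U_1(s_0)$. The *probe* $(h,u)$ runs the greedy policy $\pi_{h,u}$ for these functions and records
$$X=\operatorname{sign}\langle\chi_h,u\rangle\cdot\big(\chi_h,\ r_h+\hat V_{h+1}(s_{h+1})-\langle\phi,\hat\theta_h\rangle\big)\in\mathbb R^{d+1},$$
where $\operatorname{sign}0=0$.

4. For each $h$, start with an empty list of probes. Repeat the following at most $d\iota$ times. Find $\|u\|\le1$ such that $F_h(u)\ge4\gamma$ and $\sum_i\langle\hat p_i,u\rangle^2\le\gamma^2$, summing over the current list. Stop if there is none. Otherwise add this probe, run it $\lceil d\iota^3/\gamma\rceil$ times, and let its $\hat p$ be the average of the first $d$ coordinates of $X$.

5. For each $h$, let $B$ be the length of its list. For every power of two $k\le B$, sample $\lceil B\iota/k\rceil$ probes uniformly with replacement. Run each $\lceil k\iota^3/\gamma^2\rceil$ times and record the average of $X$.

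Publish all data and random choices.

**Algorithm 3: Match (agent 2)**

1. Repeat every regression in Step 2 above with fresh batches, using agent 1's designs and functions. Answer "different" if any of the following occurs:
   - A batch is not full.
   - The responses in a batch of type (b) or (d) sum to more than $T^2/\iota^2$.
   - An estimate differs from agent 1's by more than $1/2$ in the norm $\|\cdot\|_G$ of its design.
2. Repeat the probe runs in Step 5. Answer "different" if an average at level $k$ differs from agent 1's by more than $\gamma/(2\sqrt{k\iota})$ in norm.
3. Otherwise answer "same".

**Theorem 1.** *Under Assumptions 1 and 2, Algorithms 2 and 3 answer correctly with probability at least $1-\delta$. Their total number of episodes is*
$$\tilde O\Big(\frac{dH^5}{c^2}+\frac{d^2H^{11}}{c}\Big).$$

Agent 2 can run all of its episodes in parallel and needs no further help from agent 1. With a pool of $M$ separated tasks, the server can store one description per task. A new agent tests the stored descriptions and adds its own if none matches. By a union bound over the tests, this identifies any fixed sequence of tasks at a cost of $\tilde O(M)$ times the bound above per arrival.

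Algorithm 1 also gives a learner with quadratic dependence on $d$ at every accuracy.

**Corollary 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ in $\tilde O(d^2H^{10}/\epsilon^2)$ episodes.*

### 3.1 Proof Sketch of Theorem 1

The proof rests on four lemmas, which are proved in Appendix A. Write
$$\mathcal N_h(f)=\max_\pi\mathbb E_1^\pi f(s_h,a_h).$$
We say that a concentration event holds *with high probability* (w.h.p.) if its conditional failure probability is at most $e^{-\iota/C}$. Our constants $C$ do not depend on $C_0$. We use polynomially many such events, so for large $C_0$ they hold together with probability $1-\delta$. We may likewise treat $C/\sqrt\iota$ as an arbitrarily small constant.

**Lemma 1 (Exploration).** *Given the earlier base designs, Design$(h,v)$ uses $\tilde O(d^2H^4/\rho)$ episodes in task 1. W.h.p., $\mathcal N_h(f_G)\le H\rho$, and a fresh batch of strength $m\ge\iota$ in task 1 is full.*

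The exploration reward has $d^2$ parameters, so uniform convergence over all such rewards would cost an extra factor of $d$. Solving each of the $T$ planning problems accurately would cost the same factor. Algorithm 1 takes one noisy step per reward, and the noise averages out across rounds.

**Lemma 2 (Regression).** *Consider a batch of strength $T$ in either task. Suppose that $|y|\le1$ and $\mathbb E[y|s_h,a_h]=\langle\phi,\theta\rangle$ with $\|\theta\|\le\sqrt d$. W.h.p., if the batch is full, then $\|\hat\theta-\theta\|_G\le1/4$ in each of these cases:*

1. *The response is fixed and nonnegative, and $\sum_i y_i\le T^2/\iota^2$.*
2. *The response ranges over a fixed class with conditional variances at most $v$ and with a sup-norm $1/(\iota n_0)$-net of size at most $e^{d\iota}$. The bound then holds for the whole class.*

Call task $j$ *matched* if every estimate in Step 2 of Algorithm 2 is within $3/4$ of the corresponding parameter of task $j$, in the norm of its design.

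**Lemma 3 (Error bounds).** *W.h.p., agent 1's estimates are within $1/4$ of the parameters of task 1. Step 1 of Algorithm 3 passes if the tasks are identical, and it passes only if task 2 is matched. Every matched task $j$ satisfies, for all $h$, $\pi$ and $\|u\|\le1$,*
$$|V^*_{j,h}-\hat V_h|\le W_h,\qquad \mathbb E_j^\pi\sum_{k=1}^He_k(s_k,a_k)\le\gamma,\tag{1}$$
$$\mathbb E_j^\pi R_{h,u}\le F_h(u)+\gamma,\qquad \mathbb E_j^{\pi_{h,u}}R_{h,u}\ge F_h(u)-\gamma.\tag{2}$$

One vector per step remains to be tested. Let $\theta_{j,h}$ be the parameter of $\mathbb T_{j,h}\hat V_{h+1}$, and put $\Delta_h=(G_h^1)^{1/2}(\theta_{1,h}-\theta_{2,h})$.

**Lemma 4 (Probes).** *Suppose that task 2 is matched. W.h.p., Step 2 of Algorithm 3 passes if the tasks are identical, and it passes only if $F_h(\Delta_h)<4\gamma$ for every $h$.*

Identical tasks therefore pass both steps. Conversely, suppose that both steps pass, and let $\{j,j'\}=\{1,2\}$. By (1), the remainder $g=V^*_{j',h+1}-\hat V_{h+1}$ belongs to $\mathcal G_{h+1}$. Hence
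$$|(\mathbb P_{1,h}-\mathbb P_{2,h})g|\le\min\{2,b_h^v\}\le2e_h.$$
Both backups of $\hat V_{h+1}$ lie in $[0,1]$, so
$$|\mathbb T_{1,h}\hat V_{h+1}-\mathbb T_{2,h}\hat V_{h+1}|\le R_{h,\Delta_h}+\mathbf 1\{b_h^1>1\}\le R_{h,\Delta_h}+e_h.$$
Unroll the Bellman equations along an optimal policy $\pi$ of task $j$. By (1), (2) and Lemma 4,
$$V^*_{j,1}(s_0)-V^*_{j',1}(s_0)\le\sum_h\mathbb E_j^\pi\big[\mathbb T_{j,h}V^*_{j',h+1}-\mathbb T_{j',h}V^*_{j',h+1}\big]\le5H\gamma+3\gamma\le c/H.$$
In the original units, the optimal values differ by at most $c$. Assumption 2 then implies that the tasks are identical.

The $3H$ designs use $\tilde O(d^2H^5/\rho)$ episodes, which dominates the regressions and Step 4. Step 5 uses $\tilde O(dH/\gamma^2)$ episodes. Agent 2 uses no more episodes than agent 1. This proves Theorem 1.

## 4 Lower Bounds

The next theorem allows the agents to act adaptively and share every observation.

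**Theorem 2.** *There is an absolute constant $\kappa>0$ such that the following hold whenever $d\ge1/\kappa$, $H\ge3$ and $c\le\kappa H$.*

1. *A protocol that answers correctly with probability $0.9$ under Assumptions 1 and 2 needs, in the worst case, at least*
$$\kappa\Big(\frac{dH^2}{c^2}+\frac{d^2H}{c}\Big)$$
*episodes.*
2. *Suppose also that $c\ge He^{-\kappa d}$ and that the optimal values are promised to differ by more than $c$. Naming the larger one with probability $0.9$ needs at least $\kappa d^2H^2/c^2$ episodes in the worst case.*

Part 2 implies the same lower bound for estimating an optimal value to within $c/2$ with probability $0.95$.

For the term $d^2H/c$, states are random menus of actions. The two tasks share one hidden best action. In one task, a particular first move makes this action available more often. There are so many actions that, by chance alone, many of them appear in every menu observed after that move. The rewards reveal too little to single out the best one. Appendix B gives the proof.

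## 5 Related Work

**Multi-task RL with unknown identities.** Brunskill and Li (2013) cluster tabular tasks by estimating their models under a separation condition. Amani et al. (2023) introduce the linear setting and the separability assumption used here. Both identify tasks by estimation.

**Value estimation and testing.** Kong et al. (2020) and Lee et al. (2023) ask when the optimal value of a contextual bandit is easier to estimate than its optimal policy. The preprint arXiv:2612.11476 studies optimal-value estimation in linear bandits. Part 2 of Theorem 2 is included for contrast, and we claim no priority for it.

On the Euclidean ball, detection and norm estimation are known to be cheaper than learning (Arias-Castro, 2012; Maiti et al., 2026). Our problem is an interactive counterpart of closeness testing for distributions (Chan et al., 2014). Unlike PAC verification (Goldwasser et al., 2021), it has no party that has already solved the task.

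**Exploration in linear MDPs.** The efficient algorithms of Wagenmaker et al. (2022) and He et al. (2023) attain $d^2$ in the leading term, with higher powers of $d$ in the remaining terms. Those terms would dominate $d^2/c$, which is why Lemma 1 is needed. The rate in $d$ and $\epsilon$ in Corollary 1 is known through global nonconvex optimization (Zanette et al., 2020). Our learner uses regressions, maximization over actions and convex projections.

**Techniques.** Policy optimization with a cover appears in Agarwal et al. (2020), and truncation of poorly covered states in Golowich et al. (2023). Our weights combine the ideas of $\ell_1$ Lewis weights (Cohen and Peng, 2015) and variance-aware regression (Zhou and Gu, 2022). The projected step is analyzed as in Lan (2012). Splitting off a rough value function follows Sidford et al. (2018), and sampling probes at several scales is the strategy of Levin (1987). The lower bound uses a version of soft covering (Han and Verdú, 1993) that is uniform over adaptive experiments.

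## 6 Conclusion

Under optimal-value separability and for a fixed horizon, comparing two linear MDPs takes $\tilde\Theta(d/c^2+d^2/c)$ episodes. Identification is as hard as learning at constant separation, and it is cheaper by a factor of $d$ once $c\le1/d$. Three questions remain open: *1)* the optimal dependence on $H$, *2)* whether the factor $M$ for a pool of tasks can be removed, and *3)* whether a computationally efficient test can attain the same rate.

## Appendix A: Proofs of Section 3

We begin with a decomposition used in both Lemmas 1 and 2. In a batch, first reveal every episode through the design's step. Then reveal the responses one at a time. The errors $\varepsilon_i=y_i-\langle\phi_i,\theta\rangle$ are conditionally independent and centered, and
$$G^{1/2}(\hat\theta-\theta)=\zeta+\beta,\qquad \zeta=\sum_iz_i\varepsilon_i,$$
where $z_i=G^{1/2}\Lambda^{-1}\omega_i\phi_i$ and $\beta=-4m\lambda G^{1/2}\Lambda^{-1}\theta$.

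For a full batch, $G^{1/2}\Lambda^{-1}G^{1/2}\preceq I/m$. The weights satisfy $\omega_i\|\phi_i\|_{G^{-1}}\le1$ and $\omega_iv_i\le1$, where $v_i$ is the proxy at sample $i$. If $\|\theta\|\le\sqrt d$, it follows that
$$\|z_i\|\le\frac1m,\qquad \sum_iv_iz_iz_i^\top\preceq\frac Im,\qquad \|\beta\|\le4\sqrt{\lambda d}=\frac4{H\iota}.\tag{3}$$
When applying concentration inequalities, we set $z_i=0$ for batches that are not full.

### A.1 Proof of Lemma 1

Each of the $T$ rounds uses at most $18H\iota n_0$ episodes, which gives the stated count. All expectations below are in task 1.

**Batches are full.** Let $E_t=\mathbb E^{\pi_t}[\omega_{G_t}\phi\phi^\top]$ and $\bar E=T^{-1}\sum_tE_t$. Since $f_t\le1$, we have $\omega_{G_t}\phi\phi^\top\preceq G_t\preceq G$. Lemma 7, applied conditionally in round $t$, gives
$$G_{t+1}-G_t\preceq\frac{2n_0}TE_t+\frac{G_t}{2T}.$$
Summing yields $G\preceq2\lambda I+4n_0\bar E$. For a fresh batch of strength $m\ge\iota$, Lemma 7 now gives
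$$\Lambda\succeq4m\lambda I+8mn_0\bar E-\iota G\succeq(2m-\iota)G\succeq mG.$$

**The induction.** Let $A_k=\prod_{k'<k}\mathbf 1\{D_{k'}(s_{k'})\le1\}$. We prove by induction on $h$ that
$$\max_\pi\mathbb E^\pi[A_hf_G(s_h,a_h)]\le\rho.\tag{4}$$
For a base design at step $k<h$, choosing the action of largest width in (4) gives
$$\mathbb E^\pi[A_k\min\{1,D_k(s_k)\}]\le\rho\quad\text{for every }\pi.\tag{5}$$
Thus $\Pr^\pi(A_h=0)\le(h-1)\rho$, and (4) implies the lemma.

Put $J_t(\pi)=\mathbb E^\pi[A_hf_t(s_h,a_h)]$ and $J_t^*=\max_\pi J_t(\pi)$. Both are nonincreasing in $t$. Divide the rounds into $\iota$ windows of length $L$. Fix a window starting at round $t_0$, condition on the past, and write
$$J=J^*_{t_0},\qquad \Gamma=n_0(J+H\rho)\ge1.$$
Unless stated otherwise, sums over $t$ range over this window.

**The played policies collect little reward.** Since $\omega_{G_t}\|\phi\|^2\le\|G_t\|^{1/2}$, we have $\|G_{t+1}\|^{1/2}\le\|G_t\|^{1/2}+n_0/(2T)$. Hence $\|G\|\le n_0^2$.

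Let $\hat J_t$ be the average of $f_t$ in Step 3. Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain
$$\sum_{t=1}^T\min\{1,n_0\hat J_t/T\}\le2\log\det(G/\lambda)\le d\iota.$$
At most $d\iota$ rounds have $n_0\hat J_t/T\ge1$. In those rounds we use $J_t(\pi_t)\le J$. In the others we use $J_t(\pi_t)\le2\hat J_t+1/n_0$, which holds w.h.p. by Lemma 7. Therefore
$$\frac1L\sum_tJ_t(\pi_t)\le\frac{d\iota}LJ+\frac{2d\iota^2+1}{n_0}\le\frac C\iota(J+\rho).\tag{6}$$

**The noise is small.** Fix $k<h$ and omit the index $k$ from $x$, $D$ and $\hat\vartheta$. In round $t$, the response has conditional mean $\langle\psi_k,\vartheta_t\rangle$ for a vector $\vartheta_t$ determined before its batch is drawn. Write $\hat\vartheta_t-\vartheta_t=\zeta_t+\beta_t$ as in (3).

The response is at most $A_hf_t+\mathbf 1\{A_{k+1}=0\}$, so its mean is at most $J+H\rho$. By Lemma 7, the conditional means in a batch sum to at most $33\iota\Gamma$ w.h.p. Responses lie in $[0,1]$, so the same bound holds for their conditional variances.

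Lemma 6 and (3), with $m=\iota$, give
$$\|\zeta_t\|\le C\sqrt\Gamma,\qquad \Big\|\sum_t\zeta_t\Big\|\le C\sqrt{L\Gamma},\qquad \sum_t\langle x_{t-1}(s),\zeta_t\rangle\le CD(s)\sqrt{L\Gamma}.\tag{7}$$
The first two bounds hold w.h.p. For each fixed $s$, the probability that the third fails while the variance bounds hold is at most $2e^{-\iota}$. Call such a state *exceptional*.

Let $\nu_k$ be the measure in Lemma 8. The expected $\nu_k$-mass of the exceptional states is at most $2de^{-\iota}$. By Markov's inequality, w.h.p. every policy reaches them at step $k$ with probability at most $e^{-\iota/2}$.

**The played policies are nearly optimal.** Fix a state that is not exceptional and any $x\in\mathcal K_k(s)$. The projection inequality gives
$$\langle\hat\vartheta_t,x-x_t\rangle\le\frac{\|x-x_{t-1}\|^2-\|x-x_t\|^2-\|x_t-x_{t-1}\|^2}{2\eta D}.$$
Also,
$$\langle\zeta_t,x_t-x\rangle\le\frac{\|x_t-x_{t-1}\|^2}{2\eta D}+\frac{\eta D}2\|\zeta_t\|^2+\langle\zeta_t,x_{t-1}-x\rangle.$$
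Add these inequalities and sum over the window. The set $\mathcal K_k(s)$ has diameter at most $2D$, and $\sqrt{L\Gamma}\le1/\eta+\eta L\Gamma$. Thus (3) and (7) imply
$$\frac1L\sum_t\langle\vartheta_t,x-x_t\rangle\le CD\Big(\frac1{\eta L}+\eta\Gamma+\frac1{H\iota}\Big).\tag{8}$$
At an exceptional state, the left side is at most $1$.

To sum over steps, define $Y_h(s)=\max_af_t(s,a)$ and
$$Y_k(s)=\mathbf 1\{D_k(s)\le1\}\langle x_{t,k}(s),\vartheta_{t,k}\rangle\qquad(k<h).$$
Then $\mathbb P_{1,k}Y_{k+1}=\langle\psi_k,\vartheta_{t,k}\rangle$ and $Y_1(s_0)=J_t(\pi_t)$. Telescoping $\mathbb E^\pi[A_kY_k(s_k)]$ gives, for every $\pi$,
$$J_t(\pi)-J_t(\pi_t)\le\sum_{k<h}\mathbb E^\pi\big[A_{k+1}\langle\psi_k(s_k,a_k)-x_{t,k}(s_k),\vartheta_{t,k}\rangle\big].$$
By (5), (8) and the choice of parameters,
$$\frac1L\sum_t\big(J_t(\pi)-J_t(\pi_t)\big)\le CH\rho\Big(\frac1{\eta L}+\eta\Gamma+\frac1{H\iota}\Big)+He^{-\iota/2}\le\frac C\iota(J+\rho).$$

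This holds for all policies at once, so we may take $\pi$ to maximize $J_{t_0+L}$. Monotonicity and (6) then give
$$J^*_{t_0+L}\le\tfrac14(J^*_{t_0}+\rho).$$
After $\iota$ windows, $J^*_{T+1}\le4^{-\iota}+\rho/3\le\rho$. This proves (4). ∎

### A.2 Proof of Lemma 2

Condition on the episodes through step $h$, and recall that $T\ge d\iota^2$.

In case 1, Lemma 7 bounds the sum of the conditional means, and hence of the variances, by $2T^2/\iota^2+2\iota$. Lemma 6 and (3) then give $\|\zeta\|\le C/\sqrt\iota$.

In case 2, fix a unit vector $u$ and a response in the net. By (3), the sum $\langle u,\zeta\rangle$ has variance at most $1/T$ and increments at most $2/T$. Apply Lemma 6 with $x=Cd\iota$. Take a union bound over the response net and a $1/2$-net of the sphere. This gives
$$\|\zeta\|\le C\big(\sqrt{d\iota/T}+d\iota/T\big)\le C/\sqrt\iota.$$
Replacing a response by its nearest net point changes $\zeta$ by at most $32/\iota$.

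In both cases, adding the bias in (3) leaves an error of at most $1/4$. ∎

### A.3 Proof of Lemma 3

We use backward induction on $h$, taking (a)–(d) in order. Every response is determined before its batch is drawn. Agent 1's batches are full by Lemma 1. If agent 2's checks pass and Lemma 2 applies to its batch, then agent 1's estimate is within $1/2+1/4$ of the parameter of task 2.

**(a)** Case 2 of Lemma 2 applies in both tasks, since the proxy is $1$.

**(b)** By induction, $\mathcal N_{h+1}(W_{h+1}^2)\le9H^3\rho$. Lemma 7 bounds the response sum in task 1 by
$$CTn_0H^3\rho\le CTdH^3\iota^3\le T^2/\iota^2.$$
Agent 2 checks this bound directly. Case 1 of Lemma 2 therefore applies. For task 1, and for task 2 if its checks pass, we get
$$\mathbb P_{j,h}W_{h+1}^2\le v_h\le\mathbb P_{1,h}W_{h+1}^2+2\min\{1,b_h^0\}.\tag{9}$$

Lemma 1 gives $\mathcal N_h(\min\{1,b_h^0\})\le H\rho$ and $\mathcal N_h(\min\{1,(b_h^1)^2\})\le H\rho$. By Minkowski's inequality,
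$$\mathcal N_h(W_h^2)^{1/2}\le\mathcal N_{h+1}(W_{h+1}^2)^{1/2}+3\sqrt{H\rho}.$$
Iterating from step $H$ and using $v_h\le W_h^2$, we obtain $\mathcal N_h(v_h)\le\mathcal N_h(W_h^2)\le9H^3\rho$.

**(c)** Every $g\in\mathcal G_{h+1}$ satisfies $|g|\le W_{h+1}$. By (9), its conditional variance is at most $v_h$. The class is a union of three families, each $1$-Lipschitz in a $d$-dimensional parameter of norm at most $\lambda^{-1/2}$. Case 2 of Lemma 2 applies.

For any proxy, $\min\{1,b\}\le f_G+v$. Lemma 1 therefore gives $\mathcal N_h(e_h)\le11H^3\rho$.

**(d)** By induction, $\mathcal N_{h+1}(Z_{h+1})\le13H^3\rho$. Case 1 of Lemma 2 applies as in (b). It gives
$$\mathcal N_h(Z_h)\le11H^2\rho+2H\rho+\mathcal N_{h+1}(Z_{h+1}).$$
Iterating from step $H$ yields $\mathcal N_h(Z_h)\le13H^3\rho$, which completes the induction.

If the tasks are identical, the arguments for agent 1 also apply to agent 2. Its batches are full, its response sums are small, and its estimates have error at most $1/4$. All checks in Step 1 then pass.

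Now let task $j$ be matched. If the first bound in (1) holds at step $h+1$, then (9) gives
$$|Q^*_{j,h}-\langle\phi,\hat\theta_h\rangle|\le b_h^1+\mathbb P_{j,h}W_{h+1}\le b_h^1+\sqrt{v_h}.$$
Maximizing over actions and clipping proves that bound at step $h$.

Next, $Z_h\ge\min\{1,\max_a(e_h/H+\mathbb P_{j,h}Z_{h+1})\}$. So $Z_h$ dominates the optimal value in task $j$ for the rewards $e_k/H$. Since $HZ_1(s_0)\le13H^4\rho=\gamma$, the second bound in (1) follows.

Finally, consider Step 3. The estimates have norm at most $\sqrt d+\lambda^{-1/2}/4\le\lambda^{-1/2}$, so each $U_k$ lies in $\mathcal G_k$. Moreover, $0\le\mathbb P_{j,k}U_{k+1}\le\sqrt{v_k}\le W_k$. Clipping therefore cannot increase the error, and
$$|Q_k-\mathbb P_{j,k}U_{k+1}|\le\min\{1,b_k^v\}\le e_k.$$
Telescope this along $\pi$ using $Q_k\le U_k$, and along $\pi_{h,u}$, where equality holds. Together with (1), this proves (2). ∎

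### A.4 Proof of Lemma 4

Fix $h$ and put $w_j=(G_h^1)^{1/2}(\theta_{j,h}-\hat\theta_h)$. Then $\|w_1\|\le1/4$, $\|w_2\|\le3/4$ and $\Delta_h=w_1-w_2$. In particular, $\|\Delta_h\|\le1$.

In either task, $\|X\|\le3$. The mean of probe $i$ in task $j$ has the form $(p_{ij},\langle p_{ij},w_j\rangle)$. Let $a_i$ be the distance between its means in the two tasks. Then
$$|\langle p_{i1},\Delta_h\rangle|\le|\langle p_{i1},w_1\rangle-\langle p_{i2},w_2\rangle|+\|p_{i1}-p_{i2}\|\,\|w_2\|\le2a_i.\tag{10}$$

**Step 4 stops before its cap.** Since $\mathcal N_h(\|\chi_h\|^2)\le H\rho\le\gamma$, Lemma 6 gives
$$\|\hat p_i-p_{i1}\|\le\frac\gamma{2\sqrt{d\iota}}.\tag{11}$$
Let $\Sigma=\gamma^2I+\sum_i\hat p_i\hat p_i^\top$. A newly selected $u$ satisfies $\|u\|_\Sigma^2\le2\gamma^2$. By (2) and (11), its vector satisfies $\langle\hat p,u\rangle\ge2\gamma$. Thus $\|\hat p\|_{\Sigma^{-1}}^2\ge2$, and each addition at least triples $\det\Sigma$.

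After $B$ additions we have $3^B\le(1+B/\gamma^2)^d$. This is false at $B=d\iota$, so the loop ends because no admissible $u$ remains.

**Step 5 detects a large difference.** By Lemma 6, each empirical mean at level $k$ has error at most
$$\frac{C\gamma}{\iota\sqrt k}<\frac\gamma{4\sqrt{k\iota}}.$$
Identical tasks therefore pass.

Suppose instead that $F_h(\Delta_h)\ge4\gamma$. The stopping condition implies $\sum_i\langle\hat p_i,\Delta_h\rangle^2>\gamma^2$. By (10) and (11), $\sum_ia_i^2\ge\gamma^2/16$.

Order the $a_i$ decreasingly. Then $\sum_ia_i^2\le\sum_kka_k^2$, where $k$ ranges over the powers of two up to $B$. There are at most $\iota/16$ such powers. For one of them, at least $k$ probes have $a_i\ge\gamma/\sqrt{k\iota}$. Level $k$ samples one of these probes with probability at least $1-e^{-\iota}$, and its two empirical means differ by more than the threshold. ∎

### A.5 Proof of Corollary 1

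Take $\rho=\epsilon^2/(4H^5)$. Build the base designs and the designs with proxy $1$, using $\tilde O(d^2H^5/\rho)$ episodes. Perform Step 2(a) of Algorithm 2 for $h=H,\dots,1$.

By Lemma 2, each clipped estimate differs from $\mathbb T_{1,h}\hat V_{h+1}$ by at most $\min\{1,b_h^1\}$. By Lemma 1 and Jensen's inequality, this error has mean at most $\sqrt{H\rho}$ under every policy. Telescoping along an optimal policy and along the greedy policy bounds the suboptimality by $2H^2\sqrt{H\rho}=\epsilon$ in the original units. ∎

## Appendix B: Proofs of Section 4

Let $\ell=\lfloor(d-3)/2\rfloor$. Let $\mathsf Q$ be the Gaussian law on $\mathbb R^\ell$ with mean zero and covariance $I/(4\ell)$, conditioned on the unit ball.

Fix $\alpha\in(0,1/2]$. An *$n$-query experiment* adaptively chooses vectors $\|a_t\|\le1$ and observes signs $y_t$ with mean $\alpha\langle a_t,u\rangle$. It may use additional randomness independent of $u$.

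For a list $U$ of vectors, compare the laws of the transcript when $u\sim\mathsf Q$ and when $u$ is uniform on $U$. Let $\tau(U)$ be the supremum of their total variation distance over all experiments, including those that depend on $U$.

**Lemma 5.** *If $U$ consists of $K$ independent draws from $\mathsf Q$ and $\log K\ge C(n\alpha^2/\ell+\log(2n\ell))$, then $\mathbb E\,\tau(U)\le0.01$.*

*Proof.* Given a transcript $z$, the posterior has density
$$f_z(u)\propto\prod_t(1+\alpha y_t\langle a_t,u\rangle)$$
with respect to $\mathsf Q$. This product is log-concave. By Lemma 9, every intermediate posterior has covariance at most $I/(4\ell)$.

The KL divergence between signs with means $p$ and $\bar p$ is at most $(p-\bar p)^2/(1-\bar p^2)$. Each query thus adds at most $\alpha^2/(3\ell)$ to the mutual information. Hence $\mathbb E\log f_z(u)\le n\alpha^2/\ell$ under the joint law.

The negative part of $\log f_z(u)$ has mean at most $1/e$. With $\log b=300(n\alpha^2/\ell+1)$, Markov's inequality gives $\Pr(f_z(u)>b)\le1/300$.

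Let $\mathsf Q_U$ be the uniform law on $U$. The likelihood ratio of the two transcript laws is $\mathsf Q_Uf_z$. Their total variation distance is therefore
$$\mathbb E_z(1-\mathsf Q_Uf_z)_+\le\frac1{300}+\sup_z(\mathsf Q-\mathsf Q_U)\min\{f_z,b\}.$$
Take the supremum over all sequences of vectors $\alpha y_ta_t$ of norm at most $1/2$. It then no longer depends on the experiment.

Moving each of these vectors by at most $r$ changes $\log f_z$ by at most $4nr$, and $\min\{f_z,b\}$ by at most $4nrb$. So the truncated functions have a sup-norm $1/600$-net of size $(Cnb)^{n\ell}$. By Hoeffding's maximal inequality, the expected supremum is at most
$$\frac1{300}+b\sqrt{\frac{n\ell\log(Cnb)}{2K}}\le\frac2{300}.\qquad∎$$

### B.1 Proof of Theorem 2

Every task below has two absorbing states, $s_+$ and $s_-$. The reward is $1$ in $s_+$ and $0$ elsewhere.

**The term $dH^2/c^2$.** Give $s_0$ a set of $\ell$ actions with orthonormal features. In the first task, each action leads to $s_+$ or $s_-$ with equal probability. The second task is either identical, or raises the probability of $s_+$ for one action by $2c/(H-1)$.

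Suppose the protocol uses $n$ episodes. When the tasks are identical, agent 2 plays some action at most $n/\ell$ times in expectation. Changing that action gives KL divergence at most $Cnc^2/(\ell H^2)$ between the transcript laws. Pinsker's inequality gives $n=\Omega(dH^2/c^2)$.

**A family of tasks with menus.** Draw $u_1,\dots,u_K$ independently from $\mathsf Q$, with $K=\lceil e^{\ell/300}\rceil$. For $u\sim\mathsf Q$ and $\|w\|\le1$, Gaussian tail bounds give
$$\Pr(\|u\|^2<1/8)\le2e^{-\ell/16},\qquad \Pr(|\langle u,w\rangle|>1/16)\le4e^{-\ell/128}.\tag{12}$$
For large $\ell$, with probability at least $0.9$,
$$\|u_i\|^2\ge1/8\quad\text{and}\quad|\langle u_i,u_{i'}\rangle|\le1/16\qquad\text{for all }i\ne i'.\tag{13}$$
For $I\subseteq[K]$, write $\tau(I)=\tau((u_i)_{i\in I})$, with $\tau(\emptyset)=1$.

The action set is $[K]$. At $s_0$, the actions are divided among $\ell$ *arms*. Each arm leads to a *menu* $S\subseteq[K]$ with probability $q$, and otherwise to $s_-$. At menu $S$, action $i$ has vector $a=u_i\mathbf 1\{i\in S\}$. It leads to $s_\pm$ with probability $(1\pm\alpha\langle a,u\rangle)/2$, where $u$ is a hidden parameter in the unit ball.

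Use orthogonal feature blocks: $\ell$ unit vectors for the arms, $(1,a)/\sqrt2$ for menus, and two unit vectors for the absorbing states. The dimension is $2\ell+3\le d$. For $|V|\le1$, the parameter of $\mathbb PV$ has squared norm at most $\ell+4\le d$. Assumption 1 thus holds for any menu distributions.

**The term $d^2H/c$.** Set $\alpha=1/2$ and $q=200c/(H-2)$. In task $\mathcal A_i$, the parameter is $u_i$ and all menus are uniformly random subsets. Task $\mathcal B_{i,a}$ is the same, except that menus reached through arm $a$ are conditioned to contain $i$. By (13), their optimal values differ by at least
$$q(H-2)\cdot\frac14\cdot\frac12\Big(\frac18-\frac1{16}\Big)>c.$$

For a small absolute constant $\kappa'$, put $n'=\lceil40\kappa'\ell^2\rceil$ and $k=\lceil40\kappa'\ell\rceil$. Let $I$ be the intersection of $k$ independent uniform menus. Its size is binomial with mean $K2^{-k}\ge e^{\ell/600}$.

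Apply Lemma 5 with $n'$ queries to $[K]$, and conditionally to $I$. For small $\kappa'$ and large $\ell$, it gives $\mathbb E\,\tau([K])\le0.01$ and $\mathbb E\,\tau(I)\le0.02$. By Markov's inequality, we can fix vectors satisfying (13) and
$$\tau([K])\le0.1,\qquad \mathbb E_I\tau(I)\le0.1.\tag{14}$$
This fixes the feature map.

Suppose that a correct protocol uses $n\le\kappa'\ell^2/q$ episodes. Draw $i$ uniformly. On the pair $(\mathcal A_i,\mathcal A_i)$, there is an arm $a$, not depending on $i$, through which agent 2 reaches at most $\kappa'\ell$ menus in expectation.

Modify the protocol to stop and answer "different" if it reaches more than $n'$ menus in total, or if agent 2 reaches more than $k$ menus through arm $a$. By Markov's inequality, it still answers "same" with probability at least $0.85$ on $(\mathcal A_i,\mathcal A_i)$. On $(\mathcal A_i,\mathcal B_{i,a})$, it does so with probability at most $0.1$.

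Compare both cases with a reference experiment in which the tasks share a parameter $u\sim\mathsf Q$ and all menus are uniform. By (14), the first case is within total variation distance $0.1$ of this reference.

For the second case, generate in advance the $k$ menus that agent 2 may reach through arm $a$, and let $I$ be their intersection. Their law has density $|I|/(K2^{-k})$ with respect to independent uniform menus. Given these menus, $i$ is uniform on $I$.

Replace the menus by uniform ones, still drawing $i$ uniformly from $I$, or arbitrarily if $I$ is empty. By the variance bound for a binomial variable, this changes the joint law by at most $(K2^{-k})^{-1/2}\le0.1$. Conditional on the menus, the protocol is an $n'$-query experiment. Replacing $u_i$ by $u\sim\mathsf Q$ therefore changes its law by at most $\mathbb E_I\tau(I)\le0.1$, and produces the reference experiment.

The two cases are thus within total variation distance $0.3$. Their acceptance probabilities differ by at least $0.75$, a contradiction. Hence $n=\Omega(d^2H/c)$. Together with the first bound, this proves part 1.

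**Ordering the values.** Set $q=1$ and $\alpha=100c/(H-2)$, and let every menu be $[K]$. The task with parameter $u$ has optimal value
$$\frac{H-2}2\Big(1+\alpha\max_i\langle u_i,u\rangle\Big).$$
Let $n=\lceil\kappa'\ell^2/\alpha^2\rceil$. Since $c\ge He^{-\kappa d}$, Lemma 5 applies when $\kappa'$ and $\kappa$ are small. Fix vectors satisfying (13) and $\tau([K])\le0.1$.

For $u=u_i$, the maximum above is at least $1/8$. For $u\sim\mathsf Q$, it is at most $1/16$ with probability at least $0.99$, by (12). In that event, the two optimal values differ by more than $c$.

Draw $i$ uniformly and $u,u'\sim\mathsf Q$ independently. A correct protocol names the first task with probability at least $0.89$ on parameters $(u_i,u)$, and at most $0.11$ on $(u,u_i)$. If it uses at most $n$ episodes, each of these transcript laws is within $0.1$ of the law on $(u,u')$. This is a contradiction, which proves part 2. ∎

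## Appendix C: Auxiliary lemmas

**Lemma 6 (Bernstein's inequality; Pinelis, 1994).** *Let $X_i$ be martingale differences in a Euclidean space with $\|X_i\|\le b$. For fixed $\sigma^2,x>0$,*
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>\sqrt{2\sigma^2x}+bx\ \text{ and }\ \sum_i\mathbb E_{i-1}\|X_i\|^2\le\sigma^2\Big)\le2e^{-x}.$$

This form follows from the version with an almost sure variance bound, by stopping before the variance exceeds $\sigma^2$.

**Lemma 7 (Relative matrix concentration).** *Let $X_i$ be independent matrices of order at most $d$, with $0\preceq X_i\preceq R$ for a fixed $R\succ0$. Put $\bar X=\sum_i\mathbb EX_i$. With probability at least $1-2de^{-\iota/10}$,*
$$\tfrac12\bar X-\iota R\preceq\sum_iX_i\preceq2\bar X+\iota R.$$

*Proof.* Conjugate by $(\bar X+\iota R)^{-1/2}$. The centered summands have norm at most $1/\iota$, and their total variance has norm at most $1/\iota$. By the matrix Bernstein inequality (Tropp, 2012), their sum has norm at most $1/2$ with the stated probability. Undoing the conjugation proves the claim. ∎

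**Lemma 8 (State coverage; see Huang et al., 2023).** *In a linear MDP, for every step $k$, there is a measure $\nu_k$ of mass at most $d$ that dominates the law of $s_k$ under every policy.*

*Proof.* For $k=1$, use the point mass at $s_0$. Otherwise, choose features $\phi(s^i,a^i)$ that form a basis of maximum volume for the span of all features. By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. Take $\nu_k=\sum_i\mathbb P_{k-1}(\cdot|s^i,a^i)$. ∎

**Lemma 9 (Brascamp and Lieb, 1976).** *A probability density proportional to $e^{-\|u\|^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$.*
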